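\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}

\title{An instance optimal approach to double sparse linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with coefficients that are sparse both across and within groups. Zhang, Li, Liu and Yin proved that iterative hard thresholding attains the worst-case rate in this model. We replace that rate by an explicit error profile of the individual signal. The profile charges the parametric rate for the coordinates that can be located, and the squared norm for the rest. A new thresholding procedure attains it at every signal, under a weaker design condition than theirs. A matching lower bound holds at every signal, even for estimators that are told the signal up to relabelling and bounded shrinkage. A second procedure attains the profile without knowing either sparsity level or the noise level, with the optimal order of sample size for sub-Gaussian designs. For sparse groups and nearly isometric designs, the leading constants also match. As an application, we find the minimax error under element-wise and group-wise beta-min conditions, including a sharp phase diagram.
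\end{abstract}

\section{Introduction}
Covariates often come in groups, of which only a few matter, and only in part. Consider the model
\[
y=X\beta^*+\xi,\qquad X\in\mathbb R^{n\times p},
\]
where $[p]$ is partitioned into groups $G_1,\dots,G_m$ of size $d$ and each column of $X$ has norm $\sqrt n$. The errors $\xi_i$ are independent and centred, have variance $\sigma^2$, and satisfy $\E e^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $t$.

\begin{definition}[Double sparsity]
Let $\cS(s,s_0)$ be the family of subsets of $[p]$ that meet at most $s$ groups and have at most $ss_0$ elements. A vector is $(s,s_0)$-sparse if its support lies in $\cS(s,s_0)$.
\end{definition}

For $s\in[m]$ and $s_0\in[d]$, put
\[
\tau=\frac{\sigma}{\sqrt n},\qquad \ell_1=\log\frac{ed}{s_0},\qquad \ell_2=\log\frac{em}{s},\qquad L=ss_0\ell_1+s\ell_2 .
\]
The minimax squared error over $(s,s_0)$-sparse vectors has order $\tau^2L$. If the support is known, it has order $\tau^2ss_0$. A typical signal mixes strong and weak groups with strong and weak entries, and neither rate describes it. We ask what error is attainable at a given $\beta^*$, and whether one efficient procedure attains it at all $\beta^*$.

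\subsection{Related Work}
The lower bound $\tau^2L$ is due to Cai, Zhang and Zhou \cite{CZZ}; see also \cite{LZY22}. Zhang, Li, Liu and Yin \cite[Theorem 1]{ZLLY} attain it by iterative hard thresholding (IHT), given $s,s_0,\sigma$ and a double sparse restricted isometry property (DSRIP) with constant below $0.11$. Their fully adaptive estimator has the rate $\tau^2(ss_0\log(ed)+s\ell_2)$. To cover all $s_0\in[d]$, its analysis needs $n\gtrsim sd\log(ed)+ss_0\log(em)$. With known parameters they also reach $\tau^2ss_0$ when all entries and all groups are strong.

Li, Zhang and Yin \cite{LZY23} obtain $\tau^2L$ for sparse group Lasso and Slope under restricted eigenvalue conditions, with $s_0$ known. Liu et al.\ \cite{LLZY} extend the IHT analysis to every isometry constant below one, with tuning that depends on $s,s_0,\sigma$, and prove exact support recovery for strong signals. These guarantees concern either the worst case or uniformly strong signals.

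Complexity penalties \cite{BM,HZM} were applied to the two-level sequence model by Abramovich and Grinshtein \cite{AG}, and to general structures by Belitser and Nurushev \cite{BN}. Our penalty belongs to this family. The usual oracle inequalities for it keep the logarithmic cost of locating a coordinate, however large the coordinate is.

For ordinary sparsity, the effect of signal strength is better understood. Ndaoud \cite{N19,N20} found the sharp transition from the minimax rate to the oracle rate. Feng and Zhang \cite{FZ} and Zhang et al.\ \cite{HTP} give upper bounds that separate strong from weak coordinates. Bellec \cite{B} showed that convex penalties cannot profit from strong signals in this way.

We borrow decreasing thresholds and residual-based stopping from \cite{N20,ZLLY}. Our lower bounds use the planting argument of \cite{AC} and a truncated second moment, as in work on all-or-nothing transitions \cite{RXZ}. The visible set defined below is a weighted analogue of the onion decomposition of planted graphs in \cite{LPRZ}.

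\subsection{Main Results and Contributions}
We associate with each $\beta$ a \emph{visible set} $V_\mu(\beta)$, where $\mu$ is a constant multiple of $\tau$, and the profile
\begin{equation}\label{eq:R}
R_\mu(\beta)=\tau^2|V_\mu(\beta)|+\sum_{i\notin V_\mu(\beta)}\beta_i^2 .
\end{equation}
Whether an entry is visible depends on the rest of its group and on the other groups, so no coordinate-wise threshold describes $V_\mu$. We always have $R_\mu\lesssim\tau^2L$, and the ratio $R_\mu/(\tau^2L)$ can be arbitrarily small.
\begin{itemize}
\item Theorem \ref{th:known} improves \cite[Theorem 1]{ZLLY} from $\tau^2L$ to $R_\mu(\beta^*)+\tau^2$, under a weaker design assumption. Theorem \ref{th:lower} gives a local minimax lower bound of order $R_\mu(\beta^*)$ at every $\beta^*$.
\item Theorem \ref{th:adapt} attains the same bound without $s$, $s_0$ or $\sigma$. It uses an isometry condition, with any constant below one, that sub-Gaussian designs satisfy when $n\gtrsim L$.
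\item Theorem \ref{th:sharp} shows that the profile is correct up to factors arbitrarily close to one when groups are sparse and the design is nearly isometric.
\item Theorems \ref{th:rates} and \ref{th:phase} give the minimax error under two beta-min conditions. The oracle rate is reached adaptively, under weaker conditions than in \cite{ZLLY,LLZY}. The sharp diagram has a phase whose constant varies continuously with the signal strength, which does not occur for ordinary sparsity.
\end{itemize}

\subsection{Organization}
Section \ref{sec:inst} introduces the operator and gives the upper and lower bounds. Section \ref{sec:adapt} treats adaptation and constants. Section \ref{sec:beta} treats beta-min conditions, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm. The vector $\beta_S$ equals $\beta$ on $S$ and vanishes elsewhere. The support of $\beta^*$ is $S^*$, and $g(S)$ is the number of groups that $S$ meets. The matrix $P_S$ projects onto the span of the columns indexed by $S$. For a set function $f$, let $f(B\mid U)=f(B\cup U)-f(U)$. Finally, $\varrho=\max_j|S^*\cap G_j|/d$ is the largest density of a group.

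\section{Analysis of instance optimality}\label{sec:inst}

\subsection{Submodular hard thresholding operator}
For $0\le k\le N$, $a\ge0$ and $r\in[1,\infty]$, define
\[
h_{N,r}(k)=\int_0^k\log\frac{N}{v\wedge r}\,dv,\qquad
\Omega_{a,r}(S)=a|S|+h_{m,r}(g(S))+\sum_{j=1}^m h_{d,r}(|S\cap G_j|).
\]
We omit $r$ when $r=\infty$, so that $h_N(k)=k\log(eN/k)$, and we put $\Omega=\Omega_1$.

The integrand is nonnegative and nonincreasing in both $v$ and $r$. Hence $\Omega_{a,r}$ is monotone and submodular; in particular, $\Omega_{a,r}(B\mid U)$ is nonincreasing in $U$. Moreover,
\begin{equation}\label{eq:basic}
\begin{gathered}
\Omega_{a,r}(B\mid U)\ge\Omega_a(B\mid U)\ge a|B\setminus U|,\qquad
\Omega_{a,r}(S)=\Omega_a(S)\ \text{ if }|S|\le r,\\
\Omega_a(S)\le(a+1)L\ \text{ if }S\in\cS(s,s_0).
\end{gathered}
\end{equation}
The last bound is Jensen's inequality for $h_d$.

Given $\lambda>0$, the operator sends $z$ to $z_S$, where $S$ maximizes
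\begin{equation}\label{eq:op}
\|z_S\|^2-\lambda^2\Omega_{a,r}(S).
\end{equation}
It costs $O(p\log p)$ operations, as in \cite{AG}. Sort each group to find its best nonempty subset, ignoring the term $h_{m,r}$. Then sort the resulting gains and choose the number of groups. Comparing $S$ with $S\setminus B$ and $S\cup M$ gives
\begin{equation}\label{eq:opt}
\|z_B\|^2\ge\lambda^2\Omega_{a,r}(B\mid S\setminus B)\quad(B\subseteq S),\qquad
\|z_M\|^2\le\lambda^2\Omega_{a,r}(M\mid S)\quad(M\subseteq S^c).
\end{equation}

\begin{definition}[Visible set]
$V_\mu(\beta)$ is the smallest maximizer of $\|\beta_S\|^2-\mu^2\Omega(S)$ over $S\subseteq[p]$.
\end{definition}

By submodularity the maximizers are closed under intersection, so $V_\mu(\beta)$ is well defined. It is contained in the support of $\beta$. Comparing it with that support shows that, for $\mu\ge\tau$ and $(s,s_0)$-sparse $\beta$,
\begin{equation}\label{eq:worst}
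R_\mu(\beta)\le\mu^2\Omega(\operatorname{supp}\beta)\le2\mu^2L .
\end{equation}

\begin{algo}[Known $s,s_0,\sigma$]\label{alg:known}
Start from $\beta^0=0$. At step $t$, compute
\[
H=\beta^t+\tfrac1nX^\top(y-X\beta^t).
\]
Let $S^{t+1}$ maximize $\|H_S\|^2-49\tau^2\Omega_{40}(S)$ over $S\in\cS(s,s_0)$, and put $\beta^{t+1}=H_{S^{t+1}}$.
\end{algo}

This constrained maximum is found in $O(p\log p+ps^2s_0)$ operations by dynamic programming over the groups. The state consists of the numbers of groups and of entries used so far.

\subsection{Analysis of estimation error}
Put $\Phi=X^\top X/n-\mathbb I_p$ and $\Xi=X^\top\xi/n$. Then
\[
H=\beta^*+w,\qquad w=\Phi(\beta^*-\beta^t)+\Xi .
\]
The first part of $w$ is controlled by the following condition from \cite{LZY22,ZLLY}.

\begin{assumption}[DSRIP]
$X$ satisfies DSRIP$(s,s_0,\delta)$ if $\|\Phi_{SS}\|\le\delta$ for all $S\in\cS(s,s_0)$.
\end{assumption}

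For $\Xi$, a union bound over $\cS(s,s_0)$ would cost $\tau^2L$, which is too much here. We instead charge each set only its complexity \emph{conditional on} the larger coordinates of $\beta^*$. For $\kappa\in(0,1)$ and $x\ge1$, define
\begin{equation}\label{eq:par}
\begin{gathered}
a=5\kappa^{-3},\qquad \nu=\sqrt2(1+\kappa)\tau,\qquad Z(B)=\sqrt{(1+\kappa)/n}\,\|P_B\xi\|,\\
U=\{i:|\beta_i^*|>\kappa\nu\sqrt a\},\qquad \bar x=x+\kappa^4(|U|+1)/16 .
\end{gathered}
\end{equation}
Note that $\|\Xi_B\|\le Z(B)$ whenever $\|\Phi_{BB}\|\le\kappa$.

\begin{lemma}\label{lem:noise}
For any design, the following hold on an event $\mathcal E$ of probability at least $1-4e^{-x}$:
\begin{enumerate}
\item[(i)] $Z(B)^2\le\nu^2\{\Omega_a(B\mid U)+\bar x\}$ for all $B\subseteq U^c$;
\item[(ii)] $Z(B)^2\le\nu^2\{\Omega_a(B)+2x\}$ for all $B\subseteq[p]$;
\item[(iii)] $Z(M)^2\le\nu^2(\kappa^2a|M|+\bar x)$ for all $M\subseteq U$;
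\item[(iv)] $Z(U)\le\sqrt{1+\kappa}\,\tau(\sqrt{|U|}+\sqrt{2x})$.
\end{enumerate}
\end{lemma}

\subsection{Upper bound at every signal}
\begin{theorem}\label{th:known}
Let $\beta^*$ be $(s,s_0)$-sparse and let $X$ satisfy DSRIP$(3s,s_0,1/8)$. Put $\mu=110\tau$. For every $x\ge1$, with probability at least $1-4e^{-x}$, all iterates of Algorithm \ref{alg:known} satisfy
\[
\|\beta^t-\beta^*\|\le(3/4)^t\|\beta^*\|+24\sqrt{R_\mu(\beta^*)}+168\,\tau\sqrt x .
\]
\end{theorem}

The assumption is implied by DSRIP$(3s,\frac53s_0,0.11)$, which is used in \cite[Theorem 1]{ZLLY}. By \eqref{eq:worst}, the choice $x=L$ recovers the rate and the order of the confidence exponent of that theorem. Integrating over $x$ gives
\[
\E\|\beta^t-\beta^*\|^2\lesssim R_\mu(\beta^*)+\tau^2\qquad\text{once }(3/4)^t\|\beta^*\|\le\tau .
\]

\subsection{Local minimax lower bound}
Let $\Gamma$ be the group of permutations of $[p]$ that map groups onto groups. For $0<c<1$, define
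\[
\cN_c(\beta^*)=\{\gamma\beta:\ \gamma\in\Gamma,\ \beta_i=c_i\beta_i^*\text{ with }c_i\in[c,1]\text{ for all }i\}.
\]
An estimator designed for this class knows $\beta^*$ up to relabelling and bounded shrinkage.

\begin{theorem}\label{th:lower}
Let the noise be Gaussian and let $X$ satisfy DSRIP$(s,s_0,1)$. Let $\mu\ge\tau$. There is $c>0$, depending only on $\mu/\tau$, such that for every $(s,s_0)$-sparse $\beta^*$,
\[
\inf_{\tilde\beta}\sup_{\beta\in\cN_c(\beta^*)}P_\beta\big(\|\tilde\beta-\beta\|^2\ge cR_\mu(\beta^*)\big)\ge c .
\]
\end{theorem}

Thus, at every $\beta^*$, the risk of Algorithm \ref{alg:known} is at most a constant times the minimax risk over $\cN_c(\beta^*)$, plus $O(\tau^2)$. This is what we mean by instance optimality.

\section{A fully adaptive instance optimal procedure}\label{sec:adapt}

\subsection{Adaptation to unknown $s$, $s_0$ and $\sigma$}
An adaptive method has to compare supports of different shapes. We therefore ask for isometry on all supports of a given complexity.

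\begin{assumption}[Complexity RIP]
$X$ satisfies CRIP$(L',\delta)$ if $\|\Phi_{SS}\|\le\delta$ whenever $\Omega(S)\le L'$.
\end{assumption}

\begin{remark}
For a fixed design, CRIP$(CL,\delta)$ asks for more than DSRIP at the true sparsity levels. Some strengthening is necessary: Appendix C shows that no estimator can adapt under DSRIP at the true levels alone. It also shows that isotropic sub-Gaussian designs satisfy CRIP$(CL,\delta)$ once $n\gtrsim\delta^{-2}L$.
\end{remark}

Without the constraint $S\in\cS(s,s_0)$, the maximizer of \eqref{eq:op} for $r=\infty$ can be very large, because the cost per coordinate falls as the set grows. A finite $r$ stops this fall. We choose $r$ from the data by testing the isometry in a single direction.

\begin{algo}[Fully adaptive]\label{alg:adapt}
The input is $X,y$ and $\kappa\in(0,1)$. Put
\[
a=5\kappa^{-3},\qquad K=\frac{\sqrt2(1+\kappa)^3}{1-\kappa},\qquad \sigma_t=\frac{\|y-X\beta^t\|}{\sqrt n}.
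\]
\emph{Update at level $\lambda$.} Compute $H$ as in Algorithm \ref{alg:known}. For each $r\in\{1,2,4,\dots,2^{\lceil\log_2p\rceil}\}$, let $S_r$ maximize \eqref{eq:op} with $z=H$. Call $r$ admissible if
\[
\|XH_{S_r\setminus S^t}\|^2\le(1+\kappa)\,n\,\|H_{S_r\setminus S^t}\|^2 .
\]
Take the largest admissible $r$, or $r=1$ if there is none. Put $S^{t+1}=S_r$ and $\beta^{t+1}=H_{S_r}$.

\emph{Stage 1.} Start from $\beta^0=0$, $S^0=\emptyset$ and $\lambda_0=K\sigma_0$. While $\kappa\lambda_t>K\sigma_t/\sqrt n$, update at level $\lambda_{t+1}=\kappa\lambda_t$. Let $\bar t$ be the time at which this stops.

\emph{Stage 2.} Make $\lceil\log n/\log(1/\kappa)\rceil$ further updates at level $\lambda_{t+1}=K\sigma_{\bar t}/\sqrt n$. Return the last iterate $\hat\beta$. By convention, $\hat\beta=0$ if $\bar t=\infty$.
\end{algo}

An update costs $O((np+p\log p)\log p)$ operations. Put $\chi=1+(a-1)/\log(e/\varrho)$, so that $1\le\chi\le a$.

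\begin{theorem}\label{th:adapt}
For each $\kappa\in(0,1)$ there is $C=C(\kappa)$ with the following property. Let $\beta^*$ be $(s,s_0)$-sparse, let $n\ge CL$, and let $X$ satisfy CRIP$(CL,\kappa^3)$. Let $1\le x\le L$ and $\mu\ge\sqrt{2\chi}\,(1-\kappa)^{-7}\tau$. With probability at least $1-5e^{-x}$, Algorithm \ref{alg:adapt} stops within $C\log(n+n\|\beta^*\|/\sigma)$ updates, $\Omega(\operatorname{supp}\hat\beta)\le CL$, and
\[
\|\hat\beta-\beta^*\|\le\frac{1+\kappa}{1-\kappa}\sqrt{R_\mu(\beta^*)}+C\tau\sqrt x .
\]
\end{theorem}

Since $\chi\le a$, we may take $\mu/\tau$ to depend on $\kappa$ only, and Theorem \ref{th:lower} then gives the matching lower bound. Even in the worst case, \eqref{eq:worst} removes the $\log(ed)$ loss and the larger sample size of \cite[Theorem 6]{ZLLY}.

\subsection{The leading constant}
We say that a sequence of problems is \emph{nearly isometric} if $L/n\to0$ and, for each fixed $C$, CRIP$(CL,\delta)$ holds with some $\delta\to0$. For sub-Gaussian designs the first requirement implies the second with high probability.

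\begin{theorem}\label{th:sharp}
Fix $\epsilon\in(0,1/2)$ and put $\mu=(1+\epsilon)\sqrt2\,\tau$. Consider a nearly isometric sequence with $(s,s_0)$-sparse $\beta^*$ such that $\varrho\to0$ and $R_\mu(\beta^*)/\tau^2\to\infty$.
\begin{enumerate}
\item[(i)] With $\kappa=\epsilon/12$, Algorithm \ref{alg:adapt} satisfies $P\big(\|\hat\beta-\beta^*\|^2\le(1+\epsilon)R_\mu(\beta^*)\big)\to1$.
\item[(ii)] For Gaussian noise,
\[
\liminf\ \inf_{\tilde\beta}\sup_{\beta\in\cN_{1-\epsilon}(\beta^*)}P_\beta\big(\|\tilde\beta-\beta\|^2\ge(1-2\epsilon)R_\mu(\beta^*)\big)>0 .
\]
The minimax expected squared error over this class is eventually at least $(1-2\epsilon)R_\mu(\beta^*)$.
\end{enumerate}
\end{theorem}

The magnitudes of the entries are arbitrary here, and the groups may contain different numbers of them.

\begin{remark}\label{rem:flat}
Suppose $s$ groups contain $s_0$ nonzero entries each, all of the same magnitude. By symmetry, $V_\mu$ is either empty or the whole support. It is the whole support exactly when $\|\beta^*\|^2>\mu^2(L+ss_0)$. So the error drops from $\|\beta^*\|^2$ to $\tau^2ss_0$ at the magnitude $\tau\sqrt{2L/(ss_0)}$. The oracle result of \cite{ZLLY} requires more than $8\tau\sqrt{L/(ss_0)}$.
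\end{remark}

\section{Estimation rates under beta-min conditions}\label{sec:beta}
For $0\le b_1\le b_2$, let $\Theta(b_1,b_2)$ consist of the $(s,s_0)$-sparse vectors whose nonzero entries have magnitude at least $b_1\tau$ and whose nonzero groups have norm at least $b_2\tau$. Put
\[
\Psi(\vartheta)=\tau^2\big(ss_0+ss_0\ell_1\one\{b_1^2\le\vartheta\ell_1\}+s\ell_2\one\{b_2^2\le\vartheta\ell_2\}\big).
\]

\begin{theorem}\label{th:rates}
Assume the conditions of Theorem \ref{th:adapt}. There is $C'=C'(\kappa)$ such that, for every $\beta^*\in\Theta(b_1,b_2)$, with probability at least $1-5e^{-x}$,
\[
\|\hat\beta-\beta^*\|^2\le C'\{\Psi(C')+\tau^2x\}.
\]
If $s_0\ge2$ and the noise is Gaussian, then for an absolute constant $c'>0$,
\[
\inf_{\tilde\beta}\sup_{\beta\in\Theta(b_1,b_2)}P_\beta\big(\|\tilde\beta-\beta\|^2\ge c'\Psi(c')\big)\ge c'.
\]
\end{theorem}

Each beta-min condition removes its own logarithmic term. The oracle rate holds when $b_1^2\gtrsim\ell_1$ and $b_2^2\gtrsim\ell_2$. In comparison, \cite{ZLLY} needs $b_1^2\gtrsim\ell_1+\ell_2/s_0$, $b_2^2\gtrsim s_0\ell_1+\ell_2$ and known $s,s_0,\sigma$.

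At the level of constants the two conditions interact. Let $\widetilde\Theta(b_1,b_2)$ be the subclass with at most $s_0$ nonzero entries in each group.

\begin{theorem}\label{th:phase}
Consider a nearly isometric sequence with Gaussian noise, $s_0\to\infty$, $s_0/d\to0$ and $\ell_2/(s_0\ell_1)\to\omega\in(0,\infty)$. Let $b_1^2=2\alpha_1\ell_1$ and $b_2^2=2\alpha_2s_0\ell_1$ with fixed $\alpha_1,\alpha_2>0$. With $\omega/0=\infty$, put
\[
f=\omega+\min\Big\{1,\frac{\omega}{(\alpha_1-1)_+}\Big\},\qquad
\Psi^*=\tau^2ss_0\times\begin{cases}
2f\ell_1,&\alpha_2<f,\ \alpha_1\ne1,\\
2\ell_1,&\alpha_2>f,\ \alpha_1<1,\\
1,&\alpha_2>f,\ \alpha_1>1.
\end{cases}
\]
In each case, for every $\epsilon'\in(0,1)$, Algorithm \ref{alg:adapt} with a small enough fixed $\kappa$ has squared error at most $(1+\epsilon')\Psi^*$ with probability tending to one, uniformly over $\widetilde\Theta(b_1,b_2)$. No estimator has this property with $(1-\epsilon')\Psi^*$.
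\end{theorem}

\section{Conclusion}\label{sec:concl}
The profile \eqref{eq:R} measures the difficulty of each double sparse signal, and one thresholding procedure attains it without knowledge of $s$, $s_0$ or $\sigma$. The minimax and oracle rates are special cases. Our lower bounds allow the signal to shrink by a constant factor, which is arbitrarily close to one in Theorem \ref{th:sharp}. They therefore do not describe the error inside a transition window. The leading constant for dense groups is also left open, and we have not tried to optimize the non-asymptotic constants.

\appendix
\section*{Appendix A: Proofs of main results}
We write $V=V_\mu(\beta^*)$, $R=R_\mu(\beta^*)$ and $e_t=\|\beta^t-\beta^*\|$. Lemmas \ref{lem:kraft}--\ref{lem:bayes} are stated and proved in Appendix B.

\subsection*{Proof of Lemma \ref{lem:noise}}
Let $\zeta$ be an independent standard Gaussian vector and put $t=1/(1+\kappa)$. Then
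\[
\E e^{Z(B)^2/\nu^2}=\E e^{\sqrt t\langle P_B\zeta,\xi\rangle/\sigma}\le\E e^{t\|P_B\zeta\|^2/2}\le(1-t)^{-|B|/2}\le(2/\kappa)^{|B|/2}.
\]
Put $q=e^{-\kappa^2a}\sqrt{2/\kappa}$. The function $\kappa^{-9/2}e^{-5/\kappa}$ increases on $(0,1]$, so $q\le\sqrt2e^{-5}\kappa^4\le\kappa^4/96$.

By Markov's inequality, (i) fails for a given $B$ with probability at most $q^{|B|}e^{-\Omega_0(B\mid U)-\bar x}$. By Lemma \ref{lem:kraft}, these probabilities sum to at most $e^{6q(|U|+1)-\bar x}\le e^{-x}$. The same argument with $\emptyset$ in place of $U$ gives (ii). The failure probability of (iii) is at most $(1+q)^{|U|}e^{-\bar x}\le e^{-x}$.

Finally, \cite[Theorem 2.1]{HKZ} states that a projection $\Pi$ of rank $k$ satisfies $\|\Pi\xi\|^2\le\sigma^2(k+2\sqrt{kx}+2x)$ with probability at least $1-e^{-x}$. This gives (iv). \qed

\subsection*{Proof of Theorem \ref{th:known}}
We apply Lemma \ref{lem:step} on $\mathcal E$ with $\kappa=1/2$, $a=40$, $\lambda=7\tau$ and $\iota=1$. Condition \eqref{eq:levels} holds because $\nu<2.2\tau$ and $\chi\le40$. The set $S=S^{t+1}$ satisfies $S\cup S^t\cup S^*\in\cS(3s,s_0)$.

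Let $B=S\setminus U$ and $M=V\setminus S$. Both $S\cap U$ and $(S\cap U)\cup M$ are subsets of $S^*$, so they are feasible. Comparison with the first set gives
\[
\|H_B\|^2\ge\lambda^2\Omega_a(B\mid S\cap U)\ge\lambda^2\Omega_a(B\mid U).
\]
Comparison with the second gives $\|H_M\|^2-\lambda^2\Omega_a(M\mid S\cap U)\le\|H_B\|^2$. Since $V\subseteq U$ by Lemma \ref{lem:step}, we have $S\cap U\supseteq V\setminus M$, and \eqref{eq:two} follows. The lemma now yields
\[
e_{t+1}\le3\big(e_t/4+2\sqrt R+14\tau\sqrt x\big).
\]
Iterating this inequality proves the theorem. \qed

\subsection*{Proof of Theorem \ref{th:lower}}
Rescale so that $\tau=1$. The data are then $Y=A\beta+\zeta$, with $A=X/\sqrt n$ and $\zeta$ standard Gaussian. Put
\[
u=\beta^*_{V^c},\qquad E=\|u\|^2,\qquad I=\sum_i\min\{(\beta_i^*)^2,1\}.
\]
By \eqref{eq:opt}, every entry on $V$ has square at least $\mu^2\ge1$. So $|V|\le I$ and $R\le I+E$. We may assume $\beta^*\ne0$.

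\paragraph{Case 1: $E\le320\mu^2I$.}
For $i\in S^*$, take the interval of length $l_i=\min(|\beta_i^*|,1)/2$ that starts at $\beta_i^*$ and points towards zero. The product of these intervals lies in $\cN_{1/2}(\beta^*)$ and has squared diameter $I/4$. By Lemma \ref{lem:bayes}(i), it carries a prior with Bayes risk at least $\sum_il_i^2/40=I/160$. Since $R\le(1+320\mu^2)I$, Lemma \ref{lem:bayes}(ii) gives the claim.

\paragraph{Case 2: $E>320\mu^2I$.}
Let $W=\{i:|u_i|>1\}$. Then $|W|\le I$ and $\|u_{W^c}\|^2\le I$. In particular $W\ne\emptyset$, so $I\ge1$ and $E>320\mu^2$. Take $\gamma,\gamma',F$ from Lemma \ref{lem:spread}. Put $\theta=c_0\gamma u$ and $\theta'=c_0\gamma'u$, where $c_0^2=1/(128\mu^2)$. The vector $\beta_V^*+\theta$ lies in $\cN_{c_0}(\beta^*)$, and the known part $A\beta_V^*$ can be subtracted from $Y$.

By Cauchy--Schwarz,
\[
\langle\gamma u,\gamma'u\rangle\le\sqrt{FE}+2\sqrt{IE}\le\sqrt{FE}+E/4 .
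\]
Hence $\langle\theta,\theta'\rangle\ge\|\theta\|^2/2$ forces $F\ge E/16$. Apply Lemma \ref{lem:plant} with $\eta=1/2$ and with $\mathcal G$ the whole space. We have $\E_\zeta\Lambda(Y,\theta')=e^{\langle A\theta,A\theta'\rangle}\le e^{2c_0^2E}$, so Lemma \ref{lem:spread} gives
\[
J\le\exp\Big(\frac{E}{64\mu^2}+5|W|-\frac{E}{16\mu^2}\Big)\le\exp\Big(-\frac{E}{32\mu^2}\Big)\le e^{-10}.
\]
The Bayes risk is therefore at least $c_0^2E/4$. The squared diameter of the prior is at most $4c_0^2E$, and $R\le2E$. Lemma \ref{lem:bayes}(ii) finishes the proof. \qed

\subsection*{Proof of Theorem \ref{th:adapt}}
All constants depend on $\kappa$ only. The constant $C$ is chosen last, so that CRIP covers every set whose complexity is bounded below by a multiple of $L$ from above. By \cite[Theorem 3.1.1]{V}, the inequality $\big|\|\xi\|/\sqrt n-\sigma\big|\le\kappa\sigma/4$ fails with probability at most $2e^{-c\kappa^2n}\le e^{-x}$. We work on $\mathcal E$ and assume this inequality.

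Put $C_0=\sqrt2+\sqrt{a+6}$ and $C_1=C_0/\{\kappa(1-\kappa)\}$. In Steps 1--4 we prove by induction that, in both stages,
\begin{equation}\label{eq:ind}
e_t\le C_1\lambda_t\sqrt L,\qquad \Omega_a(S^t\cup S^*)\le C_1^2L .
\end{equation}

\paragraph{Step 1 (Initialization and consequences).}
Project the residual onto the orthogonal complement of the columns in $S^t\cup S^*$. The second part of \eqref{eq:ind}, Lemma \ref{lem:noise}(ii) and $n\ge CL$ give
\begin{equation}\label{eq:sig}
\sigma_t\ge\|\xi\|/\sqrt n-Z(S^t\cup S^*)\ge(1-\kappa/2)\sigma\ge\sigma/(1+\kappa).
\end{equation}
For $t=0$, the second part of \eqref{eq:ind} follows from \eqref{eq:basic}. Hence $\lambda_0\ge\sigma_0\vee\nu$, and
\[
(1-\kappa)e_0\le\|X\beta^*\|/\sqrt n\le\sigma_0+Z(S^*)\le C_0\lambda_0\sqrt L .
\]
This proves \eqref{eq:ind} for $t=0$.

Now assume \eqref{eq:ind} up to time $t$ and put $\lambda=\lambda_{t+1}$. By the definition of the algorithm and \eqref{eq:sig},
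\begin{equation}\label{eq:lam}
\lambda\ge\kappa\lambda_t,\qquad (1-\kappa)\lambda\ge(1+\kappa)\nu .
\end{equation}
So, whenever CRIP covers $B\cup S^t\cup S^*$,
\begin{equation}\label{eq:w}
\|w_B\|\le\kappa^3e_t+Z(B)\le\lambda\big\{(\kappa^2C_1+\sqrt2)\sqrt L+(1-\kappa)\sqrt{\Omega_a(B)}\big\}.
\end{equation}

\paragraph{Step 2 (An admissible candidate).}
Let $r^*$ be the power of two in $[ss_0,2ss_0)$, and put $S=S_{r^*}$ and $C_2=(C_0+C_1)^2/\kappa^2$. Suppose that $\Omega_a(S)>C_2L$. List $S$ group by group, and let $B$ be the shortest initial segment with $\Omega_a(B)>C_2L$. Then $\Omega_a(B)\le(C_2+a+1)L$, so \eqref{eq:w} applies to $B$.

Put $B_0=B\setminus S^*$. Subadditivity, \eqref{eq:basic} and Lemma \ref{lem:seg} give
\[
\Omega_{a,r^*}(B_0\mid S\setminus B_0)\ge\Omega_{a,r^*}(B\mid S\setminus B)-\Omega_a(S^*)\ge\Omega_a(B)-(a+6)L .
\]
By \eqref{eq:opt},
\[
\lambda\big\{\sqrt{\Omega_a(B)}-\sqrt{(a+6)L}\big\}\le\|H_{B_0}\|\le\|w_B\| .
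\]
Combined with \eqref{eq:w}, this yields $\kappa\sqrt{\Omega_a(B)}\le(C_0+C_1)\sqrt L$, a contradiction. Hence $\Omega_a(S_{r^*})\le C_2L$, and $r^*$ is admissible by CRIP.

\paragraph{Step 3 (The chosen set is covered by CRIP).}
The chosen $r$ is thus admissible and at least $r^*$. Put $S=S^{t+1}$ and $B=S\setminus S^t$. Since $\beta^t$ vanishes on $B$, admissibility gives
\[
\|H_B\|^2=\tfrac1n\langle XH_B,P_S(y-X\beta^t)\rangle\le\|H_B\|\{2e_t+Z(S)\}.
\]
On the other hand, \eqref{eq:basic} and \eqref{eq:opt} give $\|H_B\|^2\ge\lambda^2\{\Omega_a(S)-C_1^2L\}$. Lemma \ref{lem:noise}(ii), which needs no design condition, and \eqref{eq:lam} now imply
\[
\kappa\sqrt{\Omega_a(S)}\le(C_1+2C_1/\kappa+\sqrt2)\sqrt L .
\]
So CRIP covers $S\cup S^t\cup S^*$.

\paragraph{Step 4 (Closing the induction).}
Put $\Sigma=\|w_{S\cup S^*}\|+\lambda\sqrt{(a+1)L}$. Since $r\ge|S^*|$, \eqref{eq:opt} and submodularity give
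\[
\|w_{S\setminus S^*}\|^2\ge\lambda^2\{\Omega_a(S\cup S^*)-(a+1)L\},\qquad \|H_{S^*\setminus S}\|^2\le\lambda^2(a+1)L .
\]
The first inequality shows that $\lambda\sqrt{\Omega_a(S\cup S^*)}\le\Sigma$. The second shows that $e_{t+1}\le\Sigma$, because $\beta^{t+1}-\beta^*=w_{S\cup S^*}-H_{S^*\setminus S}$. By \eqref{eq:w},
\[
\Sigma\le(\kappa^2C_1+C_0)\lambda\sqrt L+(1-\kappa)\Sigma .
\]
Thus $\Sigma\le C_1\lambda\sqrt L$, and \eqref{eq:ind} holds at time $t+1$.

\paragraph{Step 5 (The final bound).}
By \eqref{eq:sig}, Stage 1 stops, and $\kappa^{-\bar t}\le2\sqrt n\,\sigma_0/\sigma$. Since $\sigma_0\le2\sigma+2\|\beta^*\|$, the bound on the number of updates follows.

The stopping rule, \eqref{eq:ind} and $n\ge CL$ give
\[
e_{\bar t}\le C_1K\kappa^{-1}\sigma_{\bar t}\sqrt{L/n}\le\kappa\sigma_{\bar t}/8 .
\]
Also $\sigma_{\bar t}\le(1+\kappa/4)\sigma+2e_{\bar t}$. Hence $\sigma_{\bar t}\le(1+\kappa)\sigma$ and $e_{\bar t}\le\sigma$. The level of Stage 2 therefore satisfies
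\[
\lambda+\kappa\nu\le(1+\kappa)^2K\tau\le\sqrt2(1-\kappa)^{-6}\tau\le(1-\kappa)\mu/\sqrt\chi .
\]
Together with \eqref{eq:lam}, this is \eqref{eq:levels}. Condition \eqref{eq:two} holds with $\iota=0$, by \eqref{eq:opt}, submodularity and \eqref{eq:basic}, since $r\ge|V|$. Lemma \ref{lem:step} gives
\[
e_{t+1}\le\kappa^2e_t+(1+2\kappa)\sqrt R+7\tau\sqrt x/\kappa\qquad(t\ge\bar t).
\]
At the end of Stage 2, the contribution of $e_{\bar t}$ is at most $\sigma/n^2\le\tau$. Since $(1+2\kappa)/(1-\kappa^2)\le(1+\kappa)/(1-\kappa)$, the theorem follows. \qed

\subsection*{Proof of Theorem \ref{th:sharp}}
For (i), note that $\chi\to1$, and that both $(1-\kappa)^{-7}$ and $(1+\kappa)^2/(1-\kappa)^2$ are smaller than $1+\epsilon$. Apply Theorem \ref{th:adapt} with $x=\sqrt{R}/\tau$, which is eventually at most $L$ by \eqref{eq:worst}.

For (ii), take $\tau=1$ and define $Y,A,\zeta,u,E$ as in the proof of Theorem \ref{th:lower}. Put $c=1-\epsilon$, so that $c^2/2<\mu^{-2}$. We use independent priors on $V$ and on $V^c$. When bounding the Bayes risk of one part we reveal the other, which can only decrease that risk.

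\paragraph{Step 1 (The visible part).}
Fix $l$ such that $(1+4\pi^2/l^2)^{-1}\ge c^2$. By \eqref{eq:opt}, each entry on $V$ has square at least $\mu^2\log(e/\varrho)\to\infty$. So the segment between $c\beta_i^*$ and $\beta_i^*$ eventually contains an interval of length $l$. Lemma \ref{lem:bayes}(i) gives a prior with Bayes risk at least $c^2|V|$ on $V$.

\paragraph{Step 2 (Overlaps of the invisible part).}
On $V^c$ we use $\theta=c\gamma u$, with independent copy $\theta'=c\gamma'u$, where $\gamma,\gamma'$ are as in Lemma \ref{lem:spread}. We claim that its Bayes risk is at least $c^2E-o(R)$. This is trivial along subsequences on which $E$ is bounded, so assume that $E\to\infty$.

Put $\bar v=\sqrt{\log(1/\varrho)}$. Since $\int_0^\infty|\{i:u_i^2>v\}|\,dv=E$, there is $v\in[1,\bar v]$ for which $W=\{i:u_i^2>v\}$ satisfies
\[
|W|\le v|W|\le E/\log\bar v=o(E).
\]
Let $D=\gamma W\cap\gamma'W$, and define
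\[
F=\|(\gamma u)_D\|^2,\qquad F'=\sum_{i\notin\gamma W}(\gamma u)_i^2\,\one\{(\gamma'u)_i\ne0\},\qquad Q=\sum_{i\notin D}|(\gamma u)_i(\gamma'u)_i| .
\]
Splitting $Q$ according to whether $i\in\gamma W$ gives $Q\le\sqrt{v|W|E}+\sqrt{F'E}$.

Condition on the way $\gamma'$ permutes the groups. In each group, the support of $\gamma'u$ is then a uniform subset of the positions outside $V$, of density at most $\varrho$, independently across groups. So any fixed set of $k$ positions lies in this support with probability at most $\varrho^k$. For $t=\bar v/2$ and $0\le z\le v$, convexity gives $e^{tz}-1\le ze^{tv}/v\le z\varrho^{-1/2}$. Expanding the product over coordinates, we obtain
\[
\E e^{tF'}\le\prod_{i\notin W}\big\{1+\varrho(e^{tu_i^2}-1)\big\}\le e^{E}.
\]
Therefore $P(F'>6E/\bar v)\le e^{-2E}$. Outside this event, $Q=o(E)$ uniformly.

\paragraph{Step 3 (Truncated second moment).}
Let $\mathcal G=\{\|(A^\top\zeta)_{\gamma W}\|^2\le\sqrt{|W|E}\}$. The set $\gamma W$ is a function of $\theta$, and Markov's inequality gives $P(\mathcal G^c)\le\sqrt{|W|/E}\to0$.

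On $\mathcal G$ we have $\langle\zeta,A\theta'_{\gamma W}\rangle=o(E)$ uniformly. Use this bound in $\Lambda$, and then integrate the remaining factor $\exp\langle\zeta,A(\theta'-\theta'_{\gamma W})\rangle$ over all $\zeta$. The supports of $\theta$ and $\theta'$ together have complexity at most $4L$, so near isometry gives
\[
\E_\zeta[\one_{\mathcal G}\Lambda(Y,\theta')]\le\exp\big\{\langle\theta,\theta'\rangle-\tfrac12\|\theta'_{\gamma W}\|^2+o(E)\big\}.
\]
The exponent is always at most $E+o(E)$. Applying $\theta_i\theta_i'-(\theta_i')^2/2\le\theta_i^2/2$ on $D$ shows that it is also at most $c^2F/2+Q+o(E)$.

Fix $\eta\in(0,1)$. If $F'\le6E/\bar v$ and $\langle\theta,\theta'\rangle\ge\eta c^2E$, then $\eta E\le\sqrt{FE}+o(E)$, so eventually $F\ge\eta^2E/2$. By Lemma \ref{lem:spread}, the quantity $J$ of Lemma \ref{lem:plant} satisfies
\[
J\le e^{-E+o(E)}+\exp\big\{-(\mu^{-2}-c^2/2)\eta^2E/2+5|W|+o(E)\big\}\to0 .
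\]
Since $\eta$ is arbitrary, Lemma \ref{lem:plant} proves the claim of Step 2.

The full prior is carried by $\cN_c(\beta^*)$. Its Bayes risk is at least $(c^2-o(1))R$, and its squared diameter is at most $(l^2+4)R$. As $c^2=1-2\epsilon+\epsilon^2$, Lemma \ref{lem:bayes}(ii) completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:rates}}
Take $\tau=1$. By concavity,
\begin{equation}\label{eq:tan}
h_N(k)\le k\log(N/r)+r\qquad\text{for all }r>0 .
\end{equation}
Let $B\subseteq S^*\setminus V$ meet $g$ groups that $V$ does not meet, and let $\eta\in(0,1]$. Apply \eqref{eq:opt}, and then \eqref{eq:tan} with $r=\eta s_0$ for $h_d$ and $r=\eta s$ for $h_m$. This gives
\begin{equation}\label{eq:inv}
\max(|B|b_1^2,\,gb_2^2)\le\|\beta_B^*\|^2\le\mu^2\big\{|B|(\ell_1-\log\eta)+g(\ell_2-\log\eta)+2\eta ss_0\big\}.
\end{equation}
Take $B=S^*\setminus V$ and $\eta=1$. The term $\mu^2|B|\ell_1$ is always at most $\mu^2ss_0\ell_1$, and it is at most $\|\beta_B^*\|^2/3$ if $b_1^2>3\mu^2\ell_1$. The term $\mu^2g\ell_2$ is treated in the same way. Hence $R\le(1+6\mu^2)\Psi(3\mu^2)$, and Theorem \ref{th:adapt} gives the upper bound.

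For the lower bound, let $c$ be the constant of Theorem \ref{th:lower} for $\mu=1$. Consider three signals, each with $s$ identical active groups.
\begin{enumerate}
\item Each group has $s_0$ sufficiently large entries. Then $R=ss_0$.
\item Each group has one sufficiently large entry and $s_0-1$ entries of square $\ell_1/2$. By \eqref{eq:opt}, an entry on $V$ has square at least $\ell_1$. So $R\ge ss_0\ell_1/4$.
\item Each group has a single entry, of square $\ell_2/2$. Here an entry on $V$ would have square at least $\ell_2$. So $R=s\ell_2/2$.
\end{enumerate}
The class $\cN_c$ of the first signal lies in $\Theta(b_1,b_2)$. That of the second does if $b_1^2\le c^2\ell_1/2$, and that of the third does if $b_2^2\le c^2\ell_2/2$. Apply Theorem \ref{th:lower} to the available signal with the largest $R$. \qed

\subsection*{Proof of Theorem \ref{th:phase}}
Take $\tau=1$ and $\mu=(1+\epsilon)\sqrt2$, with $\epsilon$ small.

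\paragraph{Step 1 (Upper bound).}
Split $S^*\setminus V$ into the part $B_1$ in groups met by $V$ and the remaining part $B_2$, which occupies $g$ groups. Put $k_i=|B_i|$ and $E_i=\|\beta^*_{B_i}\|^2$. Apply \eqref{eq:inv} with $\eta=1/\ell_1$. With $q=(1+\epsilon)^2+o(1)$, uniformly over the class,
\begin{gather*}
2\alpha_1k_1\ell_1\le E_1\le2qk_1\ell_1+o(ss_0),\\
2\ell_1\max(\alpha_1k_2,\,\alpha_2gs_0)\le E_2\le2q\ell_1(k_2+\omega gs_0)+o(ss_0).
\end{gather*}
On the right of the second line we can use $k_2\le gs_0$. When $\alpha_1>1$, we can instead use $2\ell_1k_2\le E_2/\alpha_1$. The better of the two choices gives
\[
E_2\le2\{f+O(\epsilon)\}gs_0\ell_1+o(ss_0).
\]
For small $\epsilon$ we draw three conclusions.
\begin{itemize}
\item If $\alpha_2>f$, then $E_2=o(ss_0)$.
\item If $\alpha_1>1$, then $E_1=o(ss_0)$.
\item If $\alpha_1<1$, then $f=1+\omega$. Since $k_1+k_2\le ss_0$, we have $E_1\le2qss_0\ell_1+o(ss_0)$ and $E_1+E_2\le2qfss_0\ell_1+o(ss_0)$.
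\end{itemize}
In all cases, $R\le ss_0+E_1+E_2\le\{1+O(\epsilon)+o(1)\}\Psi^*$. Since $\varrho\le s_0/d\to0$, Theorem \ref{th:adapt} applies with $\kappa=\epsilon/12$ and $x=\sqrt{ss_0}$, and gives the upper bound.

\paragraph{Step 2 (Lower bound).}
We apply Theorem \ref{th:sharp}(ii) to signals with $s$ identical active groups.

If $\alpha_2<f$, choose $t\in(0,f-\omega)$ close enough to $f-\omega$ that $t+\omega>\alpha_2$. Note that $1+\omega/t>\alpha_1$. Give each group $\lfloor ts_0\rfloor$ entries of square $2(1+\omega/t)\ell_1$. Then $\|\beta^*\|^2\sim2\Omega(S^*)$, so $V=\emptyset$ by the symmetry argument of Remark \ref{rem:flat}. Thus $R\sim2(t+\omega)ss_0\ell_1$.

If $\alpha_2>f$ and $\alpha_1<1$, give each group one very large entry and $s_0-1$ entries of square $2\ell_1$. The latter are invisible by \eqref{eq:opt}, so $R\sim2ss_0\ell_1$.

In the last case, take $s_0$ very large entries in each group, so that $R=ss_0$.

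In each case, $\cN_{1-\epsilon}(\beta^*)\subseteq\widetilde\Theta(b_1,b_2)$ eventually, provided that $\epsilon$ is small. Choosing $t$ close to $f-\omega$ and then $\epsilon$ small proves the lower bound. \qed

\section*{Appendix B: Auxiliary lemmas}

\begin{lemma}[Conditional Kraft inequality]\label{lem:kraft}
For every $U\subseteq[p]$ and $0<q\le1/4$,
\[
\sum_{B\subseteq U^c}q^{|B|}e^{-\Omega_0(B\mid U)}\le e^{6q(|U|+1)} .
\]
\end{lemma}
\begin{proof}
We have $h_N(v+k)-h_N(v)\ge\sum_{i=v+1}^{v+k}\log(N/i)$ and $\binom{N-v}{k}\le N^k/k!$. So, for $0<z<1$,
\[
\sum_{k=0}^{N-v}\binom{N-v}{k}z^ke^{-h_N(v+k)+h_N(v)}\le\sum_{k\ge0}\binom{v+k}{k}z^k=(1-z)^{-v-1}.
\]
Apply this within each group, with $z=q$. The $g=g(U)$ groups met by $U$ contribute at most $(1-q)^{-|U|-g}$ together. Each other group met by $B$ contributes at most $q'=q/(1-q)$. Now apply the inequality to the choice of these other groups, with $N=m$, $v=g$ and $z=q'$. The total is at most
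\[
(1-q)^{-|U|-g}(1-q')^{-g-1}=(1-q)^{1-|U|}(1-2q)^{-g-1}\le e^{6q(|U|+1)} .\qedhere
\]
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Use the notation \eqref{eq:par} and $\chi=1+(a-1)/\log(e/\varrho)$. Assume that
\begin{equation}\label{eq:levels}
(1+\kappa)\nu\le(1-\kappa)\lambda,\qquad \lambda+\kappa\nu\le(1-\kappa)\mu/\sqrt\chi .
\end{equation}
Then $V\subseteq U$. Suppose further that $\mathcal E$ holds, that $\|\Phi_{TT}\|\le\delta\le\kappa$ for $T=S\cup S^t\cup S^*$, and that $B=S\setminus U$ and $M=V\setminus S$ satisfy
\begin{equation}\label{eq:two}
\|H_B\|^2\ge\lambda^2\Omega_a(B\mid U),\qquad \|H_M\|^2\le\lambda^2\Omega_a(M\mid V\setminus M)+\iota\|H_B\|^2
\end{equation}
with $\iota\in\{0,1\}$. Then
\[
\|H_S-\beta^*\|\le\Big(1+\frac\iota\kappa\Big)\Big\{\frac\delta\kappa e_t+(1+2\kappa)\sqrt R+\frac{7\tau\sqrt x}{\kappa}\Big\}.
\]
\end{lemma}
\begin{proof}
Put $\bar\mu=\mu/\sqrt\chi$. Inside $S^*$, adding an element raises $\Omega$ by at least $\log(e/\varrho)$. So \eqref{eq:opt} gives, for every $M'\subseteq V$,
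\begin{equation}\label{eq:vis}
\|\beta^*_{M'}\|^2\ge\mu^2\Omega(M'\mid V\setminus M')\ge\bar\mu^2\Omega_a(M'\mid V\setminus M')\ge\bar\mu^2a|M'| .
\end{equation}
As $\bar\mu>\kappa\nu$, this shows that $V\subseteq U$. Let $\phi=(\Phi(\beta^*-\beta^t))_T$, so that $\|\phi\|\le\delta e_t$.

\emph{Selected small coordinates.} By the definition of $U$, $\|\beta_B^*\|\le\kappa\nu\sqrt{\Omega_a(B\mid U)}$. Put $\Sigma=\|\beta_B^*\|+\|w_B\|$. By \eqref{eq:two}, $\lambda\sqrt{\Omega_a(B\mid U)}\le\|H_B\|\le\Sigma$. Lemma \ref{lem:noise}(i) and \eqref{eq:levels} give
\[
\Sigma\le(1+\kappa)\nu\sqrt{\Omega_a(B\mid U)}+\|\phi_B\|+\nu\sqrt{\bar x}\le(1-\kappa)\Sigma+\|\phi_B\|+\nu\sqrt{\bar x}.
\]
Hence
\begin{equation}\label{eq:fp}
\|H_B\|\vee\|w_B\|\le(\|\phi_B\|+\nu\sqrt{\bar x})/\kappa .
\end{equation}

\emph{Missed visible coordinates.} By \eqref{eq:two}, \eqref{eq:vis} and Lemma \ref{lem:noise}(iii),
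\[
\|\beta_M^*\|\le\|H_M\|+\|w_M\|\le\frac{\lambda+\kappa\nu}{\bar\mu}\|\beta_M^*\|+\iota\|H_B\|+\|\phi_M\|+\nu\sqrt{\bar x}.
\]
So \eqref{eq:levels} gives $\|\beta_M^*\|\le(\iota\|H_B\|+\|\phi_M\|+\nu\sqrt{\bar x})/\kappa$.

\emph{Summation.} The sets $B$, $S\cap U$, $M$ and $(S\cup V)^c$ partition $[p]$. The error equals $w$ on the first two and $-\beta^*$ on the last two. The triangle inequality in $\mathbb R^4$ gives
\begin{equation}\label{eq:sum}
\|H_S-\beta^*\|\le\frac{\delta e_t}{\kappa}+\frac{\nu\sqrt{2\bar x}}{\kappa}+\sqrt{Z(U)^2+\|\beta^*_{V^c}\|^2}+\frac\iota\kappa\|H_B\| .
\end{equation}
By the definition of $U$, $\tau^2|U\setminus V|\le\kappa\|\beta^*_{V^c}\|^2/10$. Thus $\tau^2|U|\le R$ and $\tau^2|U|+\|\beta^*_{V^c}\|^2\le(1+\kappa)R$. Since $\sqrt2\nu\le4\tau$, the second term of \eqref{eq:sum} is at most $\kappa\sqrt R+5\tau\sqrt x/\kappa$. By Lemma \ref{lem:noise}(iv), the third is at most $(1+\kappa)\sqrt R+2\tau\sqrt x$. By \eqref{eq:fp}, $\|H_B\|$ is at most the sum of the first two terms. The claim follows.
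\end{proof}

\begin{lemma}[Initial segments]\label{lem:seg}
List a set $S$ group by group, and let $B$ be an initial segment. Then
\[
\Omega_{a,r}(B\mid S\setminus B)\ge\Omega_a(B)-2r-\log(em).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:tan}, $h_{N,r}(v+k)-h_{N,r}(v)\ge k\log(N/r)\ge h_N(k)-r$. The set $B$ consists of $g'\ge g(B)-1$ complete traces $S\cap G_j$ and at most one partial trace. A complete trace of size $k$ contributes at least $h_d(k)$, and a partial one at least $h_d(k)-r$. The group count contributes at least $h_m(g')-r\ge h_m(g(B))-\log(em)-r$.
\end{proof}

\begin{lemma}[Overlap of invisible coordinates]\label{lem:spread}
Let $u=\beta^*_{V^c}$ and $W\subseteq\operatorname{supp}u$. Let $\gamma,\gamma'$ be independent and uniform on the subgroup of $\Gamma$ that fixes $V$ pointwise. Then $F=\|(\gamma u)_{\gamma W\cap\gamma'W}\|^2$ satisfies $\E e^{F/\mu^2}\le e^{5|W|}$.
\end{lemma}
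\begin{proof}
Since $N/z\le(N-v)/(z-v)$ for $v<z\le N$,
\[
h_N(v+k)-h_N(v)\le h_{N-v}(k)\le\log\binom{N-v}{k}+k .
\]
Let $B\subseteq W$ meet $g'$ groups that $V$ does not meet. Its orbit $O_B$ under the subgroup has at least
\[
\binom{m-g(V)}{g'}\prod_j\binom{d-|V\cap G_j|}{|B\cap G_j|}
\]
elements. Together with \eqref{eq:opt}, this gives
\[
\log|O_B|\ge\Omega(B\mid V)-3|B|\ge\|u_B\|^2/\mu^2-3|W| .
\]
The set $(\gamma')^{-1}\gamma B$ is uniform on $O_B$, so $P(\gamma B\subseteq\gamma'W)\le2^{|W|}/|O_B|$. Therefore
\[
\E e^{F/\mu^2}\le\sum_{B\subseteq W}e^{\|u_B\|^2/\mu^2}P(\gamma B\subseteq\gamma'W)\le4^{|W|}e^{3|W|}\le e^{5|W|}.\qedhere
\]
\end{proof}

\begin{lemma}[Planting]\label{lem:plant}
Let $Y=A\theta+\zeta$, where $\zeta$ is standard Gaussian and $\theta$ is independent of $\zeta$, takes finitely many values, and has $\|\theta\|^2=E_0$. Let $\theta'$ be an independent copy of $\theta$, and let $\mathcal G$ be an event determined by $(\theta,\zeta)$. For $\eta\in(0,1)$, put
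\[
\Lambda(Y,\theta')=e^{\langle Y,A\theta'\rangle-\|A\theta'\|^2/2},\qquad J=\E\big[\one_{\mathcal G}\one\{\langle\theta,\theta'\rangle\ge\eta E_0\}\Lambda(Y,\theta')\big].
\]
Then the Bayes risk for $\theta$ is at least $E_0\{1-\eta-P(\mathcal G^c)-2\sqrt J\}$.
\end{lemma}
\begin{proof}
The Bayes risk equals $E_0-\E\langle\theta,\theta''\rangle$, where $\theta''$ is drawn from the posterior. The density of $Y$ relative to pure noise is $\bar\Lambda(Y)=\E_{\theta'}\Lambda(Y,\theta')$, so $P(\bar\Lambda(Y)\le z)\le z$ for all $z>0$. The posterior has density $\Lambda/\bar\Lambda$ relative to the prior. Hence
\[
P(\langle\theta,\theta''\rangle\ge\eta E_0)\le P(\mathcal G^c)+z+J/z .
\]
Optimize over $z$ and use $\langle\theta,\theta''\rangle\le E_0$.
\end{proof}

\begin{lemma}\label{lem:bayes}
Let $Y=A\beta+\zeta$, where $A$ has unit columns and $\zeta$ is standard Gaussian.
\begin{enumerate}
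\item[(i)] A product of intervals of lengths $l_i$ carries a product prior with Bayes risk at least $\sum_i(1+4\pi^2/l_i^2)^{-1}$.
\item[(ii)] If a prior has Bayes risk at least $\rho$ and is carried by a set of diameter at most $\Delta$, then every estimator satisfies $P(\|\tilde\beta-\beta\|^2\ge\rho')\ge(\rho-\rho')/\Delta^2$ for $0<\rho'<\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
The van Trees inequality \cite{GL} bounds a scalar Bayes risk from below by the reciprocal of the sum of the Fisher informations of the model and of the prior. Given the other coordinates, the model has information $1$ for $\beta_i$. The squared cosine density on an interval of length $l$ has information $4\pi^2/l^2$. This proves (i).

For (ii), project $\tilde\beta$ onto the closed convex hull of the set. The error does not increase and becomes at most $\Delta$. So $\rho\le\rho'+\Delta^2P(\|\tilde\beta-\beta\|^2\ge\rho')$.
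\end{proof}

\section*{Appendix C: Examples for the design conditions}
\paragraph{Sub-Gaussian designs.}
Let the rows of $X$ be independent, isotropic and sub-Gaussian. For fixed $S$ and $\delta\in(0,1/3)$, \cite[Theorem 4.6.1]{V} gives
\[
P(\|\Phi_{SS}\|>\delta)\le2\exp(C|S|-c\delta^2n),
\]
with constants that depend on the sub-Gaussian norm. Lemma \ref{lem:kraft}, with $U=\emptyset$ and $q=e^{-2}$, shows that at most $e^{2L'+1}$ sets have $\Omega(S)\le L'$. Each of them has $|S|\le L'$. Hence CRIP$(L',\delta)$ holds with probability at least $1-2e^{-c\delta^2n/2}$ once $n\ge C'\delta^{-2}L'$. Normalizing the columns replaces $\delta$ by at most $2\delta/(1-\delta)$.

\paragraph{DSRIP at the true levels does not permit adaptation.}
Fix an integer $C\ge1$ and $\delta\in(0,1)$. Take $m-1\ge C/\delta^2$, $d\ge Cm/\delta^2$ and $n\ge p$. Let $u$ be the unit vector with equal entries on $G_1$. Let $v$ be the unit vector with equal entries on the first coordinates of $G_2,\dots,G_m$. The matrix $\mathbb I_p-uv^\top-vu^\top$ is positive semidefinite with unit diagonal, so it equals $X^\top X/n$ for some normalized design.

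For this design, $\|\Phi_{SS}\|=\|u_S\|\,\|v_S\|$. Thus both DSRIP$(C,d,\delta)$ and DSRIP$(C(m-1),1,\delta)$ hold. The vector $tu$ is $(1,d)$-sparse and $-tv$ is $(m-1,1)$-sparse, so DSRIP holds at $C$ times the sparsity of each. Yet $X(tu)=X(-tv)$, while $\|tu+tv\|=\sqrt2\,t$ is arbitrarily large. No estimator has bounded error on both classes.

\end{document}
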